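# Random Utility Models with Closed-Form Regularizers: Beyond the Nested Logit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nested logit model, the regularizer that links random utility learning to Follow-The-Regularized-Leader is a weighted sum of entropies of nest probabilities. The same formula makes sense when nests overlap, and we ask when it still comes from a Random Utility Model (RUM). We show that a family of nests admits a segment of RUMs starting at the logit if and only if the union of any two intersecting nests is a nest or the whole choice set. Every such family yields Generalized Extreme Value models with an explicit regularizer and an explicit inverse demand. We also prove a necessary condition that holds at all weights. It settles which paired, ordered, and product-differentiation nest structures can support a RUM.

## 1. Introduction

An additive Random Utility Model (RUM) has two equivalent descriptions. The first is its social surplus function, whose gradient gives the choice probabilities (McFadden, 1981). The second is the convex conjugate of that function, whose gradient recovers utilities from probabilities. Melo (2025) uses this duality to identify learning in a RUM, through the Social Surplus Algorithm (SSA), with Follow-The-Regularized-Leader (FTRL). The conjugate is the regularizer. In demand estimation, its gradient is the inverse demand of Berry (1994).

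Many models in the Generalized Extreme Value (GEV) class have an explicit surplus, but explicit regularizers are scarce. The two examples in Melo (2025) are the multinomial logit (MNL) and the nested logit (NL). In both, the regularizer is a weighted sum of terms $x(B)\log x(B)$, where $x(B)$ is the probability of a nest or of a single alternative.

One can write down this sum for nests that overlap, as in the inverse product differentiation logit of Fosgerau, Monardo, and de Palma (2024). The result is always a valid regularizer. However, it can make alternatives complements, and then no distribution of shocks generates it. This paper asks which nest structures are compatible with random utility. One might expect only the trees of the NL. The class turns out to be larger, and it has a simple description.

We make three main contributions. First, we characterize the families of nests that can be added to the MNL, with weights growing proportionally from zero, without leaving the RUM class. They are the *union-stable* families, in which two nests may intersect only if their union is a nest or the whole choice set.

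Second, for every union-stable family we construct an open set of GEV models whose regularizer is the given sum of entropies. Examples are all intervals of an ordered choice set and all connected subsets of a graph. Each alternative can then be split into any number of variants without changing the weights.

Third, we prove an obstruction that holds at all weights. It shows that union stability is necessary for ordered nests even far from the MNL. It also rules out overlapping pairs when there are at least four alternatives, and crossed product attributes.

Section 2 defines the model. Section 3 contains the characterization and the GEV construction. Section 4 treats arbitrary weights. Section 5 discusses earlier work, and Section 6 concludes. All proofs are in Appendix A.

**Notation.** The choice set is $A=\{1,\dots,N\}$, with $N\ge3$, and $\Delta_N$ is the simplex over $A$. For a vector $x$ we write $x(B)=\sum_{i\in B}x_i$. For a set $I$ we write $\partial_I=\prod_{i\in I}\partial/\partial\theta_i$. Two sets *cross* if they intersect and neither contains the other. A family without crossing sets is *laminar*. Finally, $0\log0=0$.

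## 2. Nest entropies and the FTRL algorithm

Let $\mathcal F$ be a family of proper subsets of $A$, each with at least two elements. We call its members *nests*. *Weights* on $\mathcal F$ are numbers $\mu_B>0$, $B\in\mathcal F$, such that
$$\mu_i\triangleq1-\sum_{B\in\mathcal F:\,i\in B}\mu_B>0\qquad\text{for all }i\in A.$$
The associated regularizer and surplus are
$$\mathcal R_\mu(x)=\sum_{i\in A}\mu_ix_i\log x_i+\sum_{B\in\mathcal F}\mu_B\,x(B)\log x(B),\qquad \varphi_\mu(\theta)=\max_{x\in\Delta_N}\{\langle\theta,x\rangle-\mathcal R_\mu(x)\}.\tag{1}$$
The empty family gives the MNL, and laminar families give the NL with any number of levels.

The maximizer $x=\nabla\varphi_\mu(\theta)$ is interior. It is characterized by
$$\theta_i=\log\Phi_i(x)+\varphi_\mu(\theta),\qquad \Phi_i(x)\triangleq x_i^{\mu_i}\prod_{B\in\mathcal F:\,i\in B}x(B)^{\mu_B}.\tag{2}$$
Thus utility differences are explicit functions of the probabilities and are linear in the weights. Moreover, FTRL with regularizer $\eta\mathcal R_\mu$ and payoff vectors $u_t$ obeys
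$$\Phi_i(x_{t+1})\propto\Phi_i(x_t)\,e^{u_{it}/\eta}.$$
This is the recursion in Melo (2025, Proposition 4), with a known function $\Phi$.

**Definition 1.** The weights $\mu$ are *rationalizable* if there is a random vector $\epsilon$ such that
$$\nabla_i\varphi_\mu(\theta)=\mathbb P(\theta_i+\epsilon_i>\theta_j+\epsilon_j\text{ for all }j\ne i)\qquad\text{for all }\theta\in\mathbb R^N,\ i\in A.$$

We use the Williams-Daly-Zachary theorem in the following form (McFadden, 1981; Anderson, de Palma, and Thisse, 1992, Ch. 3). Let $\nabla\varphi:\mathbb R^N\to\Delta_N$ be smooth and invariant to common shifts of the payoffs, with $\nabla_i\varphi\to1$ as $\theta_i\to\infty$. Then $\nabla\varphi$ comes from a RUM if and only if
$$(-1)^{|I|-1}\partial_I\varphi(\theta)\ge0\qquad\text{for all }\theta\text{ and all nonempty }I\subseteq A.\tag{3}$$

The function $\varphi_\mu$ meets these hypotheses, so the question is whether it satisfies (3). The MNL satisfies (3) strictly, but continuity does not settle the case of small weights. However small $\mu_B$ is, its effect on these derivatives can dominate when $x(B)$ is close to zero.

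## 3. Nest entropies and GEV models

**Definition 2.** The family $\mathcal F$ is *union-stable* if $B\cup C\in\mathcal F\cup\{A\}$ whenever $B,C\in\mathcal F$ intersect.

Laminar families are union-stable. So is the family of all connected proper subsets of a graph with at least two vertices each. The following is our main result.

**Theorem 1.** *For any family of nests $\mathcal F$, the following statements are equivalent.*

1. *$\mathcal F$ is union-stable.*
2. *There are weights $\nu$ on $\mathcal F$ such that $\gamma\nu$ is rationalizable for every $\gamma\in(0,1]$.*
3. *There are weights $\nu$ on $\mathcal F$ such that $\gamma\nu$ is rationalizable along a sequence $\gamma\downarrow0$.*

To see why unions matter, suppose that $B$ and $C$ cross and that all alternatives in $D=B\cup C$ are unattractive. Nests reaching outside $D$ then have nearly constant probabilities, so substitution within $D$ depends on the nests contained in $D$. If $D$ is a nest, it contributes to $\partial_D\varphi$ a first-order term with the sign required by (3). Otherwise, only interactions between smaller nests remain. We show that their sum has the wrong sign somewhere.

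### 3.1 Construction of the shocks

The next result gives the positive half of Theorem 1 and identifies the distribution of the shocks.

**Theorem 2.** *For every $N$ there is $\delta\in(0,2^{-N})$ with the following property. Let $\mathcal F$ be union-stable, let $\mu_B\le\delta$ for all $B\in\mathcal F$, and suppose that*
$$\mu_B\le\delta\,\mu_{B\cup C}\qquad\text{whenever }B,C\in\mathcal F\text{ cross and }B\cup C\ne A.\tag{4}$$
*Then, with $\beta=1-\sqrt\delta$,*
$$F(z)=\exp\left(-e^{\beta\varphi_\mu(-z)}\right)$$
*is the distribution function of a rescaled GEV vector. This vector has a positive density and rationalizes $\mu$.*

After centering the shocks, these models satisfy both assumptions of Melo (2025). Indeed, $\nabla^2\mathcal R_\mu\succeq\operatorname{diag}(\mu_i/x_i)$ gives $\operatorname{Tr}\nabla^2\varphi_\mu\le1/\min_i\mu_i$. Also, $\mathcal R_\mu(x)\ge\sum_ix_i\log x_i$ gives $\varphi_\mu(0)\le\log N$. Theorem 1 of that paper then bounds the regret of the tuned SSA over $T$ periods by $2u_{\max}\sqrt{T\log N/\min_i\mu_i}$, where $u_{\max}$ bounds the payoffs.

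Condition (4) asks a union to carry more weight than the crossing nests it contains. Some condition of this kind is unavoidable, even when all weights are small.

**Proposition 1.** *Let $\mathcal F=\{B,C,D\}$, where $B$ and $C$ cross and $D=B\cup C\neq A$. If $\gamma\nu$ is rationalizable along a sequence $\gamma\downarrow0$, then $\nu_D\ge(|B\setminus C|-1)\,\nu_C$.*

The constant $\delta$ produced by our proof is very small. The case of three alternatives shows that the rationalizable region can be much larger.

**Proposition 2.** *If $N=3$ and the nest weights sum to at most one, then $\mu$ is rationalizable.*

In particular, all weights on the crossing nests $\{1,2\}$ and $\{2,3\}$ are rationalizable. As their sum rises from zero to one, the model moves from the MNL to a vertical differentiation model with a logistic taste for quality.

### 3.2 Large choice sets

In applications, nests often describe a few product types, and each type has many variants. Replace each $i\in A$ by a finite nonempty set $A_i$ of variants, and define
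$$\mathcal R_{\mu,\lambda}(x)=\mathcal R_\mu\big(x(A_1),\dots,x(A_N)\big)+\lambda\sum_{i\in A}\sum_{a\in A_i}x_a\log\frac{x_a}{x(A_i)}.$$
For $0<\lambda<\min_i\mu_i$, this regularizer again has the form (1).

**Theorem 3.** *Let $\mu$ be as in Theorem 2. There is $\lambda_0>0$, depending only on $N$ and $\mu$, such that $\mathcal R_{\mu,\lambda}$ is the regularizer of a rescaled GEV model for every $\lambda\in(0,\lambda_0]$ and all sizes of $A_1,\dots,A_N$.*

As in the NL, one set of parameters therefore remains consistent with random utility however many variants enter the market.

## 4. Paired, ordered, and product-differentiation nests

Theorem 1 concerns segments that start at the MNL. The next result places no restriction on the size of the weights.

**Theorem 4.** *Let $\mu$ be rationalizable, and let $B,C\in\mathcal F$ cross, with $B\cup C\ne A$. Then any three alternatives in $B\cup C$ belong to a common nest contained in $B\cup C$.*

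This condition covers the three specific overlapping structures considered in Melo (2025). They are those of the ordered GEV (Small, 1987), the paired combinatorial logit, and the principles of differentiation GEV (Bresnahan, Stern, and Trajtenberg, 1997).

**Corollary 1.**

1. *Suppose that every nest is an interval, or that $N\le4$. Then $\mathcal F$ has rationalizable weights if and only if it is union-stable. In particular, the family of all intervals of length $m$, with $2\le m\le N-2$, has none.*
2. *Suppose that $N\ge4$ and every nest is a pair. Then $\mu$ is rationalizable if and only if the pairs are disjoint.*
3. *Suppose that $A$ is a product of two or more attribute sets, each with at least two values, and that every nest is obtained by fixing one attribute. Then $\mu$ is rationalizable if and only if all nests fix the same attribute.*

The three GEV models just named are, of course, RUMs. The corollary shows that in the excluded cases neither they nor any other RUM can have a regularizer of the form (1) over their nests. For ordered alternatives, Theorem 2 gives a remedy, which is to include the longer intervals as well.

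## 5. Related literature

The entropy representation of the NL is well established; see Verboven (1996), Fosgerau, Melo, de Palma, and Shum (2020), and Mertikopoulos and Sandholm (2024). Galichon (2022) constructs its shocks on arbitrary trees. Müller, Nesterov, and Shikhman (2022) and Melo (2025) study the regularizers of GEV models with overlapping nests without requiring a formula for them. We start from the formula and look for the shocks.

The closest work is Fosgerau, Monardo, and de Palma (2024), who use (2) with overlapping nests for demand estimation. Monardo (2021) develops a version with paired nests. The former paper shows that overlap can produce complementarity, which violates (3) at second order. That mechanism already accounts for some of the negative cases in Corollary 1. Theorem 4 adds a third-order obstruction, and Theorems 1–3 deal with all orders. Apart from degenerate limits such as the vertical model, whose inverse appears in Berry (1994), we know of no earlier proof that a regularizer of the form (1) with crossing nests comes from a RUM.

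A second literature shows that particular regularizers have no random utility representation. Hofbauer and Sandholm (2002) treat the logarithmic barrier, and Kim and Tewari (2019) treat the Tsallis entropy. Feng, Li, and Wang (2017) compare the two classes of models in general. Our use of (3) as a test follows this work.

Finally, union-stable families appear in cooperative game theory (Algaba, Bilbao, Borm, and López, 2001). With singletons and $A$ added, they are the connected building sets of Postnikov (2009). Our spanning-tree estimates are in the spirit of the tree bounds used in cluster expansions.

## 6. Final remarks

The NL is not the only RUM whose regularizer is a sum of nest entropies. Every union-stable family supports such models, and no other family does so along a segment from the MNL.

Two questions remain open. The first is how large $\delta$ can be. The second is whether a family that is not union-stable can be rationalizable at some weights off such segments. Theorem 4 excludes this in the cases of Corollary 1, but we have not excluded it in general.

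## Appendix A. Proofs

Most proofs use a version of (1) without the simplex constraint. Let $K$ be a finite set. Let $w_E\ge0$ for nonempty $E\subseteq K$, with $w_i\triangleq w_{\{i\}}>0$. Define
$$\psi_w(\theta)=\max_{x\in\mathbb R^K_+}\Big\{\langle\theta,x\rangle-\sum_Ew_E\big(x(E)\log x(E)-x(E)\big)\Big\}.$$
The maximizer $x=\nabla\psi_w(\theta)$ is the unique positive solution of
$$\theta_i=\sum_{E\ni i}w_E\log x(E),\qquad i\in K.\tag{5}$$
The Jacobian $Q_{ij}=\sum_{E\ni i,j}w_E/x(E)$ is positive definite. Hence $\psi_w$ is analytic in $(\theta,w)$, and $\nabla^2\psi_w=Q^{-1}$. Put
$$\rho_I=(-1)^{|I|-1}\partial_I\psi_w.$$
We call $w$ *alternating* if $\rho_I\ge0$ everywhere for all nonempty $I\subseteq K$.

**Lemma 1.** *Let $\mu$ be rationalizable and $\emptyset\ne K\subseteq D\subsetneq A$. For nonempty $E\subseteq K$, let $w_E$ be the sum of $\mu_B$ over all nests and singletons $B\subseteq D$ with $B\cap K=E$. Then $w$ is alternating.*

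*Proof.* A sign condition on a mixed derivative is equivalent to the same condition on mixed finite differences. It therefore passes to smooth pointwise limits.

First let $K=D$. Let $x^*$ minimize $\mathcal R_\mu$ on the face $x(D)=0$. It is positive outside $D$. Set $\theta_j=0$ for $j\notin D$, and for $i\in D$ set
$$\theta_i=\vartheta_i+\Big(\sum_{E\ni i}w_E\Big)\log s-\mathcal R_\mu(x^*)+\sum_{B\ni i,\ B\not\subseteq D}\mu_B\log x^*(B).$$
As $s\downarrow0$, these payoffs tend to $-\infty$. Hence $x=\nabla\varphi_\mu(\theta)\to x^*$ and $\varphi_\mu(\theta)\to-\mathcal R_\mu(x^*)$. By (2),
$$\sum_{E\ni i}w_E\log\big(x(E)/s\big)\to\vartheta_i\qquad(i\in D).$$
Thus $x_i/s\to\nabla_i\psi_w(\vartheta)$, and (3) shows that $w$ is alternating.

For $K\subsetneq D$, let $\vartheta_j\to-\infty$ for $j\in D\setminus K$. The function $\psi$ for $D$ converges pointwise to the one for $K$. ∎

### A.1 Proof of Theorem 1

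Statement 1 implies statement 2 by Theorem 2, with $\nu_B=\delta^{N-|B|}$. Statement 2 clearly implies statement 3.

Assume statement 3, and suppose that some $D\notin\mathcal F\cup\{A\}$ is the union of two intersecting nests. Let $n=|D|\ge3$. Apply Lemma 1 with $K=D$. Along the sequence, we obtain alternating systems with weights $\gamma\nu_B$ on the nests $B\subsetneq D$ and singleton weights $w_i=1+O(\gamma)$.

*Step 1: the second-order term.* Treat the $w_i$ as free parameters near one, and put $y_i=e^{\theta_i/w_i}$. At $\gamma=0$ the maximizer is $x=y$. Expanding around it gives
$$\psi=\sum_iw_iy_i-\gamma\sum_B\nu_B\big(y(B)\log y(B)-y(B)\big)+\frac{\gamma^2}2\sum_i\frac{y_i}{w_i}\Big(\sum_{B\ni i}\nu_B\log y(B)\Big)^2+O(\gamma^3).\tag{6}$$
By analyticity, this expansion can be differentiated in $y$.

Let $P=(-1)^{n-1}\partial^n\psi/\prod_{i\in D}\partial y_i$, which has the sign of $\rho_D$. Terms that omit a variable do not contribute to $P$. Therefore
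$$P=\gamma^2\sum_{\{B,C\}}\nu_B\nu_C\sum_{i\in B\cap C}\frac{T_{B,C,i}(y)}{w_i}+O(\gamma^3),\tag{7}$$
where the sum runs over crossing pairs of nests with union $D$. With $k=|B\cap C|$, $p=|B\setminus C|$, and $q=|C\setminus B|$, differentiation of $y_i\log y(B)\log y(C)$ gives
$$T_{B,C,i}=(p-1)!\,(q-1)!\,\big[f^{(k-1)}(0)-y_if^{(k)}(0)\big],\qquad f(z)=(y(B)-z)^{-p}(y(C)-z)^{-q}.$$

At $y=\mathbf 1$, the ratio $f(z)/f(0)$ is the moment generating function of
$$W=\frac{\Gamma_p}{k+p}+\frac{\Gamma_q}{k+q},$$
where $\Gamma_p,\Gamma_q$ are independent standard gamma variables with shapes $p,q$. The variable $Z=W/(\Gamma_p+\Gamma_q)$ is independent of $\Gamma_p+\Gamma_q$. It is at least $1/(k+\max\{p,q\})$, almost surely strictly so if $p\ne q$. Hence
$$\frac{\mathbb EW^k}{\mathbb EW^{k-1}}=(p+q+k-1)\frac{\mathbb EZ^k}{\mathbb EZ^{k-1}}\ge\frac{p+q+k-1}{k+\max\{p,q\}}\ge1.$$
So $T_{B,C,i}(\mathbf 1)\le0$, with equality exactly when $p=q=1$. Since $P\ge0$ along the sequence, every pair in (7) has $p=q=1$.

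*Step 2: reduction to a symmetric system.* Let $a_j=\nu_{D\setminus j}$ if $D\setminus j$ is a nest, and $a_j=0$ otherwise. At least two $a_j$ are positive. At $w_i\equiv1$, the coefficient of $\gamma^2$ in (7) is nonnegative for all $y$ and vanishes at $y=\mathbf 1$. Its gradient therefore vanishes there.

For the pair $\{D\setminus j,D\setminus l\}$ we have $k=n-2$. The sum $\sum_iT_{B,C,i}$ is symmetric in $y_j,y_l$ and depends on the other variables through $u=y(D\setminus\{j,l\})$. When $y_j=y_l=b$, it equals
$$k!\,(kb-u)(u+b)^{-k-2}.$$
Its gradient at $\mathbf 1$ is thus $\frac n2(e_j+e_l)-\mathbf 1$ times a positive constant that depends only on $n$. Summing over pairs gives
$$\tfrac n2\,a_j\big(a(D)-a_j\big)=\sum_{i<l}a_ia_l>0\qquad\text{for every }j\in D.$$
So all $a_j$ are positive, and $(a_j-a_l)(a(D)-a_j-a_l)=0$ for $j\neq l$. As $n\ge3$, all $a_j$ are equal. Rescaling $\gamma$, we take them to be one.

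There are no other nests inside $D$. Indeed, if $E\subsetneq D$ is a nest and $j\in E$, then $\{E,D\setminus j\}$ appears in (7), so $|E|=n-1$.

At $y=\mathbf 1$, the coefficient of $\gamma^2$ in (7) now vanishes for all values of the $w_i$. The coefficient of $\gamma^3$ is continuous in them. To reach a contradiction, it suffices to show that this coefficient is negative at $w_i\equiv1$.

*Step 3: the third-order term.* Label $D=\{1,\dots,n\}$ and put $m=n-1$. Set $\theta_n=0$, $\xi=x_n$, and $s=x(D)$. We need $P=(-1)^m\partial_1\cdots\partial_m\xi$ at $\theta=0$, so we may compute with power series modulo $\theta_1^2,\dots,\theta_m^2$.

Let $g(t)=\log t-\gamma\log(s-t)$. By (5), $g(x_i)-g(\xi)=\theta_i$, and hence $x_i=\xi+\theta_i/g'(\xi)$. Put $\tau=\theta_1+\dots+\theta_m$ and $z=\tau/(g'(\xi)(s-\xi))$. Summing over $i\le m$, we obtain
$$s-\xi=\frac{m\xi}{1-z},\qquad\tau=z\Big(\frac m{1-z}+\gamma\Big),\qquad\sum_{i\le m}\log(s-x_i)=m\log(s-\xi)-z.$$
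Now put $v=-z/(1-z)$, $\sigma=-\tau/m$, $a=\gamma/(1+m\gamma)$, and $b=\gamma/m$. The $n$th equation of (5) and the expression for $\tau$ become
$$\xi=m^{-ma}e^{aL(v)},\qquad L(v)=-m\log(1-v)-\frac v{1-v},\qquad\sigma=v\Big(1+\frac b{1-v}\Big).$$
Thus $P=m!\,m^{-m-ma}\,[\sigma^m]e^{aL}$, where brackets extract a coefficient.

Since $L'(v)=\sum_{j\ge0}(m-1-j)v^j$, Lagrange inversion gives
$$[\sigma^m]e^{aL}=\frac am\,[v^{m-1}]\,L'e^{aL}\Big(1+\frac b{1-v}\Big)^{-m}=\frac a{m(1+b)^m}\sum_{l=1}^{m-1}l\,\Psi_l.$$
Here $\sum_l\Psi_lv^l=\exp\big(\sum_{l\ge1}c_lv^l/l\big)$, with
$$c_l=a(m-l)-m\big(1-(1+b)^{-l}\big)=\gamma(m-2l)+\gamma^2\Big(\frac{l(l+1)}{2m}-m(m-l)\Big)+O(\gamma^3).$$
We have $l\Psi_l=c_l+\sum_{j=1}^{l-1}c_{l-j}c_j/j+O(\gamma^3)$. Also, $\sum_{l=1}^{m-1-j}(m-2l)=j(m-1-j)$. The terms of order $\gamma$ cancel, and
$$\begin{aligned}\sum_{l=1}^{m-1}l\Psi_l&=\gamma^2\Big[\frac{m^2-1}6-\frac{m^2(m-1)}2+\sum_{j=1}^{m-1}(m-2j)(m-1-j)\Big]+O(\gamma^3)\\&=-\frac{(m^2-1)(2m-1)}6\,\gamma^2+O(\gamma^3).\end{aligned}$$
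Since $m\ge2$, the coefficient of $\gamma^3$ in $P$ is negative. ∎

### A.2 Proof of Theorem 2

We expand $\rho_I$ in the nest weights at fixed $x$. Terms involving only a laminar family will be nonnegative, and they will dominate all the others.

In this subsection, a family $\mathcal S$ consists of subsets of $A$ with at least two elements and may contain $A$. The singleton weights in (5) are always $w_i=1-\sum_{B\in\mathcal S:\,i\in B}w_B$. We write $w^{\mathcal S}=\prod_{B\in\mathcal S}w_B$. Constants $C_N$ depend only on $N$ and may change between lines.

Put $r=1/(12N2^N)$ and fix a positive vector $\bar x$. Consider complex $(x,w)$ with
$$|x_j/\bar x_j-1|\le\tfrac12\quad(j\in A),\qquad|w_B|\le r\quad(B\in\mathcal S).\tag{8}$$
On this set, the Jacobian of (5) with respect to $\log x$ differs from the identity by at most $4\cdot2^Nr<1/2$ in the maximum row-sum norm. Hence $\rho_I=(-1)^{|I|-1}\partial_{I\setminus i}x_i$, $i\in I$, extends to a holomorphic function of $(x,w)$ there.

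For $i\ne j$, let $d(i,j)$ be the least $t$ such that $i$ and $j$ are joined by a chain of successively intersecting sets $B\in\mathcal S$ with $\bar x(B)\le t$. Put $d(i,j)=\infty$ if there is no chain. Then $d$ is an ultrametric, and $d(i,j)\ge\bar x_i$. Define
$$U_I^{\mathcal S}=\prod_{i\in I}\bar x_i\cdot\max_{\mathcal T}\prod_{\{i,j\}\in\mathcal T}\frac1{d(i,j)},$$
where $\mathcal T$ ranges over the spanning trees on $I$. For $k\notin I$ and $d(k,I)=\min_{i\in I}d(k,i)$,
$$U^{\mathcal S}_{I\cup k}=U^{\mathcal S}_I\,\bar x_k/d(k,I).\tag{9}$$
To see this, let $i\in I$ be nearest to $k$ and root an optimal tree on $I\cup k$ at $i$. Attaching $k$ and its children directly to $i$ lengthens no edge and makes $k$ a leaf.

**Lemma 2.** *Under (8), $|\rho_I|\le C_NU_I^{\mathcal S}$.*

*Proof.* The case $|I|=1$ is immediate. System (5) splits over the connected components of $\mathcal S$, so $\rho_I=0$ unless $I$ lies in one component. We restrict attention to that component, where $d$ is finite.

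For nonempty $J$, put $\omega_j(J)=U^{\mathcal S}_{J\cup j}/\bar x_j$. We need two inequalities:
$$\omega_j(J)\,\omega_j(J')\le\omega_j(J\cup J')\quad(J\cap J'=\emptyset),\qquad\bar x_k\,\omega_k(J)\le\bar x(B)\,\omega_j(J)\quad(j,k\in B\in\mathcal S).\tag{10}$$
The first follows by gluing two trees at $j$. For the second, set $d(j,J)=\bar x_j$ when $j\in J$, so that $\omega_j(J)=U_J^{\mathcal S}/d(j,J)$ in all cases. Then multiply the inequalities
$$d(j,J)\le\max\{\bar x(B),d(k,J)\},\qquad\bar x_k\le\min\{\bar x(B),d(k,J)\}.$$

We prove $|\partial_Jx_j|\le C_N\bar x_j\omega_j(J)$ by induction on $|J|$. Apply $\partial_J$ to the $j$th equation of (5). The left side is zero unless $J=\{j\}$, in which case it is $1=\omega_j(J)$.

On the right, $\partial_J\log x(E)$ equals $\partial_Jx(E)/x(E)$ plus a linear combination of products $\prod_l\partial_{J_l}x(E)/x(E)$, indexed by the partitions of $J$ into at least two blocks. By induction and (10), each product has modulus at most $C_N\omega_j(J)$. Hence
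$$\Big|w_j\frac{\partial_Jx_j}{x_j}+\sum_{B\in\mathcal S:\,j\in B}w_B\frac{\partial_Jx(B)}{x(B)}\Big|\le C_N\,\omega_j(J).$$
Let $M=\max_j|\partial_Jx_j|/(\bar x_j\omega_j(J))$ and choose a maximizing $j$. By (8), (10), and $|w_j|\ge1/2$,
$$M/3\le2N2^NrM+C_N=M/6+C_N.$$
This completes the induction. The lemma is the case $J=I\setminus j$. ∎

**Lemma 3.** *Let $\mathcal L$ be laminar and $x=\bar x$. Then every Taylor coefficient of $\rho_I$ in $(w_B)_{B\in\mathcal L}$ is nonnegative. Moreover, for some $\mathcal L'\subseteq\mathcal L$, the coefficient of $w^{\mathcal L'}$ is at least $U_I^{\mathcal L}$.*

*Proof.* For $E\in\mathcal L$, put
$$\lambda_E=1-\sum_{B\in\mathcal L:\,B\supseteq E}w_B,\qquad\lambda_E^+=\lambda_E+w_E,\qquad\kappa_E=\frac1{\lambda_E}-\frac1{\lambda_E^+}=\frac{w_E}{\lambda_E\lambda_E^+}.$$
The series $1/\lambda_E^+$ and $\kappa_E$ have nonnegative coefficients. They begin with $1$ and $w_E$, respectively.

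Define the NL inclusive values by $V_{\{i\}}=\theta_i$ and $V_E=\lambda_E\log\sum_Ce^{V_C/\lambda_E}$. The sum runs over the children of $E$, meaning its maximal proper subsets among the singletons and the members of $\mathcal L$. The solution of (5) has $x(C)/x(E)=e^{(V_C-V_E)/\lambda_E}$ for each child $C$, and $x(E)=e^{V_E}$ for maximal sets. Therefore
$$\log x_j=\frac{\theta_j}{w_j}-\sum_{E\ni j}\kappa_EV_E,\qquad\log x(B)=\frac{V_B}{\lambda_B^+}-\sum_{E\supsetneq B}\kappa_EV_E,\qquad\partial_kV_E=\mathbf 1_{k\in E}\frac{x_k}{x(E)},$$
with $B,E\in\mathcal L$. For a monomial $X=\prod_{j\in J}x_j\prod_{B\in\mathcal L}x(B)^{-n_B}$ and $k\notin J$, it follows that
$$-\partial_kX=X\sum_{E\ni k}\frac{x_k}{x(E)}\Big[\kappa_E\Big(|J\cap E|-\sum_{B\subsetneq E}n_B\Big)+\frac{n_E}{\lambda_E^+}\Big].\tag{11}$$

We obtain $\rho_I$ from $x_i$, $i\in I$, by applying (11) once for each remaining element of $I$. Every step preserves the inequalities $\sum_{B\subseteq E}n_B\le|J\cap E|$. This proves the first claim.

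For the second claim, assume $U_I^{\mathcal L}>0$. At each step, select the term given by the smallest $E\ni k$ that meets $J$, so that $x(E)=d(k,J)$. The earliest element of $J\cap E$ selected no subset of $E$. The integer multiplying $\kappa_E$ is therefore at least one.

Keep from the bracket the term $w_E$ when $E$ is first selected, and the term $1$ on later occasions, when $n_E\ge1$. By (9), the product is $w^{\mathcal L'}U_I^{\mathcal L}$, where $\mathcal L'$ is the family of selected sets. ∎

**Lemma 4.** *Let $\mathcal G$ be closed under unions of intersecting members. Let $0<w_B\le\delta_0<1$ on $\mathcal G$, with $w_B\le\delta_0w_{B\cup C}$ for all crossing $B,C\in\mathcal G$. For every $\mathcal S\subseteq\mathcal G$ there is a laminar $\mathcal L\subseteq\mathcal G$ such that $U_I^{\mathcal S}\le N^NU_I^{\mathcal L}$ for all $I$. If $\mathcal S$ is not laminar, then also $w^{\mathcal S}\le\delta_0w^{\mathcal L}$.*

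*Proof.* List $\mathcal S$ as $B_1,B_2,\dots$ in nondecreasing order of $\bar x(B_l)$. Let $\hat B_l$ be the union of the connected component of $B_l$ in $\{B_1,\dots,B_l\}$. These sets belong to $\mathcal G$ and form a laminar family $\mathcal L$.

If $i$ and $j$ first become connected at step $l$, then both lie in $\hat B_l$, and $\bar x(\hat B_l)\le N\bar x(B_l)$. Distances for $\mathcal L$ are thus at most $N$ times those for $\mathcal S$. This gives the first inequality.

If $B_l$ lies inside an earlier component, then $\hat B_l$ is not new, and $w^{\mathcal S}$ has an extra factor $w_{B_l}\le\delta_0$. Otherwise, $\hat B_l$ is new and equals $B_l\cup C_1\cup\dots\cup C_h$. Here the $C_t$ are the disjoint earlier components that cross $B_l$. Each $C_t$ crosses $B_l\cup C_1\cup\dots\cup C_{t-1}$, so $w_{B_l}\le\delta_0^hw_{\hat B_l}$.

We gain a factor $\delta_0$ unless $\hat B_l=B_l$ for every $l$, in which case $\mathcal S$ is laminar. ∎

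We now prove the theorem. Let $\delta_0\le r/2$ be chosen below, and put $\delta=\delta_0^2$ and $\beta=1-\delta_0$. On $\mathcal G=\mathcal F\cup\{A\}$, set $w_A=\delta_0$ and $w_B=\beta\mu_B$ for $B\in\mathcal F$. Then $w_i=\beta\mu_i$, and the hypotheses of Lemma 4 hold.

Fix $x=\bar x$ and write $\rho_I=\sum_{\mathcal S\subseteq\mathcal G}\rho_I^{\mathcal S}$. Here $\rho_I^{\mathcal S}$ collects the Taylor monomials that involve exactly the weights indexed by $\mathcal S$. Lemma 2 for $\mathcal S$ and Cauchy's estimates give
$$|\rho_I^{\mathcal S}|\le C_N\,w^{\mathcal S}U_I^{\mathcal S}.$$
Let $M_I$ be the maximum of $w^{\mathcal L}U_I^{\mathcal L}$ over laminar $\mathcal L\subseteq\mathcal G$. It is positive because $A\in\mathcal G$. By Lemma 3, the laminar terms sum to at least $M_I$. By Lemma 4, the other terms have total modulus at most $C_N\delta_0M_I$. For $\delta_0$ small enough, depending only on $N$,
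$$\rho_I\ge M_I/2>0\qquad\text{for all }I\text{ and all positive }x.\tag{12}$$

The weights of the sets containing any given $i$ sum to one. Hence $G(y)=\psi_w(\log y)=x(A)$ is homogeneous of degree one. The definition of $\psi_w$ gives $\max_iy_i\le G(y)\le\sum_iy_i$. By (12), the mixed partial derivatives of $G$ alternate in sign.

For such a generator, McFadden (1978) shows that $\exp(-G(e^{-z}))$ is a distribution function with choice probabilities $\nabla_\theta\log G(e^\theta)$. Its density is $\exp(-\psi_w(-z))$ times a sum of products of the $\rho_I(-z)$, so it is positive.

Finally, (5) reads $\theta_i=\beta\log\Phi_i(x/x(A))+\log x(A)$. Comparison with (2) gives $\log\psi_w(\theta)=\beta\varphi_\mu(\theta/\beta)$. Dividing the shocks by $\beta$ completes the proof. ∎

### A.3 Proof of Proposition 1

Let $\mu=\gamma\nu$ be rationalizable. Choose $j\in C\setminus B$ and apply Lemma 1 with $K=B\cup\{j\}$. In the resulting system, put $\theta_i=\vartheta_i+(\mu_i+\mu_B)\log s$ for $i\in B$, and let $s\downarrow0$. Then $x(B)\to0$ and $\log x_j\to\theta_j$. By (5),
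$$x_i/s\to\nabla_i\psi(\vartheta-\theta_ja),\qquad a_i=\mu_D+\mu_C\mathbf 1_{i\in C}\qquad(i\in B),$$
where $\psi$ is the function on $\mathbb R^B$ with weights $\mu_i$ and $\mu_B$ only. The sign condition for $K$ implies $\langle a,\nabla_\theta\rho_B\rangle\ge0$ for this $\psi$.

By (6), with $y=e^\theta$,
$$\rho_B=\gamma\nu_B(|B|-2)!\;y(B)^{1-|B|}\prod_{i\in B}y_i+O(\gamma^2).$$
Letting $\gamma\downarrow0$ yields
$$\nu_D+\nu_C\Big(|B\cap C|-(|B|-1)\frac{y(B\cap C)}{y(B)}\Big)\ge0.$$
Now let $y(B\cap C)/y(B)\to1$. ∎

### A.4 Proof of Proposition 2

Let $b_i$ be the weight of $A\setminus i$, or zero if this set is not a nest. The hypothesis says that $b_i\le\mu_i$. On the simplex, $\mathcal R_\mu=\sum_ih_i(x_i)$, where
$$h_i(t)=\mu_it\log t+b_i(1-t)\log(1-t).$$
Put $r_i=h_i''(x_i)$ and $\Sigma=r_1r_2+r_1r_3+r_2r_3$. For $\{i,j,k\}=A$, the Hessian $H$ of $\varphi_\mu$ has entries $H_{ii}=(r_j+r_k)/\Sigma$ and $H_{ij}=-r_k/\Sigma$. Differentiating the first-order conditions once more gives
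$$\partial_A\varphi_\mu=-\sum_ih_i'''(x_i)H_{i1}H_{i2}H_{i3}=\frac{r_1r_2r_3}{\Sigma^3}\sum_ir_i(c_j+c_k),$$
where
$$c_i=-\frac{h_i'''(x_i)}{h_i''(x_i)}=\frac1{x_i}-\frac1{1-x_i}+\frac{\mu_i-b_i}{\mu_i(1-x_i)+b_ix_i}.$$
Since $x_j<1-x_k$ and $x_k<1-x_j$, we have $c_j+c_k>0$. Thus (3) holds. ∎

### A.5 Proof of Theorem 3

Let $\psi=\psi_w$ be the function in the proof of Theorem 2, and regard $\rho_I$ as a function of $\theta$. Constants here may depend on $\mu$.

*Step 1: extension to a strip.* Fix a real $\bar\theta$ and let $\bar x=\nabla\psi(\bar\theta)$. By the Jacobian bound after (8) and the contraction principle, (5) has a holomorphic solution with $\|\log(x/\bar x)\|_\infty\le1/4$ on the polydisc $\|\theta-\bar\theta\|_\infty<1/8$. On this polydisc, Lemma 2, Lemma 4, and (12) give
$$|\rho_I(\theta)|\le C_NU_I^{\mathcal G}\le C\rho_I(\bar\theta),$$
with $C$ independent of $\bar\theta$. By Cauchy's estimates, $|\rho_I(\theta)/\rho_I(\bar\theta)-1|\le1/2$ on a smaller polydisc of fixed radius. The local extensions agree on overlaps. Hence there are $r_0,C_0>0$ such that $\log\rho_I$ is holomorphic on $\|\operatorname{Im}\theta\|_\infty<r_0$, with all first partial derivatives bounded by $C_0$.

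*Step 2: derivatives of all orders.* Put $\ell=\beta\lambda$ and $Y_i=\sum_{a\in A_i}e^{\theta_a/\ell}$. Maximizing first within each $A_i$ shows that the conjugate of $\beta\mathcal R_{\mu,\lambda}$ is $\log\psi(\ell\log Y)$. For $\ell\le1$, the corresponding generator has the same homogeneity and bounds as $G$ in A.2. It therefore suffices to prove
$$(-1)^{|n|-1}\partial_Y^n\,\psi(\ell\log Y)>0$$
for every nonzero multi-index $n$. If $I$ is the support of $n$, the left side is
$$\ell^{|I|}\prod_{i\in I}(-\partial_{Y_i})^{n_i-1}\ \frac{\rho_I(\ell\log Y)}{\prod_{i\in I}Y_i}.\tag{13}$$

Let $\mathcal C$ be the contour that comes from infinity along $\arg\zeta=-3\pi/4$, follows $|\zeta|=1/2$ through $1/2$, and leaves along $\arg\zeta=3\pi/4$. Suppose that $f$ is holomorphic off $(-\infty,0]$ and is $O(|\zeta|^{1/2})$ at infinity. For $Y>0$ and $k\ge1$, Cauchy's formula gives
$$\frac{Y^k}{(k-1)!}(-\partial_Y)^{k-1}\frac{f(Y)}Y=\frac1{2\pi\mathrm i}\int_{\mathcal C}f(Y\zeta/k)\,(1-\zeta/k)^{-k}\,\frac{d\zeta}\zeta.$$
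Taking $f=1$ shows that the kernel has integral one. By Bernoulli's inequality, $|1-\zeta/k|^{-k}\le3/(1+|\zeta|)$ on $\mathcal C$ for every $k$.

Suppose that $\pi\ell<r_0$ and $C_0\ell\le1/2$, and apply this formula in each variable of $I$. Put $\theta_i^*=\ell\log(Y_i/\max\{n_i,1\})$. By Step 1, expression (13) is a positive multiple of $\rho_I(\theta^*)(1+\mathcal E)$, where
$$|\mathcal E|\le\int_{\mathcal C^I}\Big(e^{C_0\ell\sum_{i\in I}|\log\zeta_i|}-1\Big)\prod_{i\in I}\frac{3\,|d\zeta_i|}{2\pi|\zeta_i|(1+|\zeta_i|)}.$$
This bound depends on neither $Y$ nor the sizes of the $n_i$. It tends to zero with $\ell$, by dominated convergence. Choosing $\lambda_0$ so that it is below one for every $I$ proves the theorem. ∎

### A.6 Proof of Theorem 4

We first show that an alternating system on $K=\{1,2,3\}$ with at least two positive pair weights has $w_K>0$.

Suppose that $w_K=0$, and evaluate at $x=(1,1,1)$. Let $H=Q^{-1}$ and $h_i(E)=\sum_{j\in E}H_{ij}$. The diagonal of $H$ is positive, and its other entries are nonpositive because $w$ is alternating. Differentiating (5) once and twice gives
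$$\sum_{E\ni j}\frac{w_E}{|E|}h_i(E)=0\quad(i\ne j),\qquad\rho_K=\sum_E\frac{w_E}{|E|^2}\,h_1(E)h_2(E)h_3(E).$$
For each ordering $(i,j,k)$ of $K$, multiply the first identity by $\frac12H_{jj}H_{jk}$ and subtract it from the second. The singleton terms cancel. With $i$ denoting the element outside $\{j,k\}$, what remains is
$$\rho_K=\frac14\sum_{\{j,k\}}w_{\{j,k\}}\Big[H_{jk}^2(H_{ij}+H_{ik})-H_{jk}\big(H_{jj}H_{ij}+H_{kk}H_{ik}\big)\Big].$$
Every term is nonpositive.

Two pair weights are positive, so $Q$ is irreducible, and hence so is $H$. Thus $H_{jk}<0$ for at least two pairs. One of these pairs has positive weight, and its bracket is strictly negative. This gives $\rho_K<0$, a contradiction.

Now let $D=B\cup C$. Write $i\sim j$ if some nest contained in $D$ contains both $i$ and $j$. If $i\sim j\sim k$ are distinct, apply Lemma 1 with $K=\{i,j,k\}$. Either $w_K>0$ directly, or two pair weights are positive and $w_K>0$ by the argument above. So a nest contained in $D$ contains all three alternatives.

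In particular, $\sim$ is transitive. Since $B$ and $C$ intersect, any two elements of $D$ are related. The same conclusion therefore applies to every triple in $D$. ∎

### A.7 Proof of Corollary 1

Sufficiency follows from Theorem 2 in part 1, and from the NL in parts 2 and 3. For necessity, let $\mu$ be rationalizable.

1. Let $B,C$ be crossing nests with $B\cup C\ne A$. If $N\le4$, their union has three elements, so it is a nest by Theorem 4. If all nests are intervals, apply Theorem 4 to a triple containing both endpoints of $B\cup C$.

2. Two distinct intersecting pairs have a union of size $3<N$. Theorem 4 would make this union a nest.

3. Suppose that $B$ and $C$ fix different attributes. They cross, and the complement of $B\cup C$ is nonempty and meets every other nest. So $B$ and $C$ are the only nests contained in $B\cup C$. Neither meets both $B\setminus C$ and $C\setminus B$, contrary to Theorem 4. ∎
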